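# Trigger Memory and the Convergence Rate of Event-Based Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In event-based distributed Q-learning (EBd-Q), an agent transmits a sample only when its temporal difference error exceeds a fraction of a moving average of recent errors. We ask how the weight $\beta$ of this average affects the speed of learning. When the Markov Decision Process (MDP) has both deterministic and random transitions, $\beta$ sets the exponent of the convergence rate. Let $\kappa=\log\lambda/\log(1-\beta)$, where $\lambda$ is a Perron eigenvalue of the deterministic part of the MDP. We prove that no step size rule reaches $Q^*$ with an exponent better than $1/\kappa$, and that convergence to $Q^*$ fails altogether if $\lambda=0$. The exponent is attained for small trigger fractions, and for all trigger fractions on a class of MDPs driven by fair coins. There, below an explicit critical $\beta$, the error is almost surely $t^{-1/\kappa+o(1)}$, and above it the untriggered rate is kept. With the published trigger weights, a two-state MDP has $\kappa>13$. We also show that $O(t^\delta)$ forced transmissions, for any $\delta>0$, remove the slowdown.

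## 1 Introduction

Q-learning finds the optimal value function of an MDP from sampled transitions [2, 3], and its speed is by now well understood. Step sizes $t^{-\omega}$ give an error of order $t^{-\omega/2}$, and tuned step sizes give $t^{-1/2}$, up to logarithms [4, 5, 6, 7]. These results require every state-action pair to be updated with a frequency bounded away from zero.

When many agents collect the samples [8], communication becomes a cost in itself. Recent methods show that most of it can be saved with no loss in the exponent, either by averaging locally between rare communication rounds [9, 10] or by quantizing adaptively [11].

Event-triggered control [12] suggests letting the data decide when to communicate. Jarne Ornia and Mazo [1] brought this idea to Q-learning. Their agents compare each temporal difference (TD) error with a moving average of past errors, much as in dynamic triggering [13]. They prove convergence to a neighbourhood of $Q^*$ on deterministic MDPs and, under a conjectured stationarity assumption, convergence to a perturbed fixed point on stochastic ones. They give no rates, but observe in experiments that triggering can speed up learning. Selecting samples by their error also underlies online censoring [14] and prioritized replay [15]. Prioritized replay is known to favour noisy transitions over informative ones, an effect studied experimentally in [16]. We know of no earlier convergence rate for EBd-Q.

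### 1.1 Main Contribution

We determine how fast EBd-Q learns when noisy and noiseless transitions coexist. A random transition keeps a large TD error even at $Q^*$. That error stays in the moving average and masks the deterministic transitions that follow it. We measure this masking by one number $\kappa\in(0,\infty]$ and prove the following.

1. For all trigger parameters and step sizes, the error cannot decay with an exponent better than $1/\kappa$. If $\kappa=\infty$, which can be read off the transition graph, it does not tend to zero (Theorem 1).
2. In two regimes where the trigger creates no lasting bias, the system converges to $Q^*$ whenever $\kappa<\infty$, with exponent at least $\min\{1/\kappa,\omega/2\}$. When $1/\kappa$ is the smaller number, the error is exactly $t^{-1/\kappa+o(1)}$ (Theorem 2).
3. A vanishing rate of forced transmissions restores the exponent $\omega/2$, even if $\kappa=\infty$ (Theorem 3).

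The stationarity assumption of [1] is not used. The analyses in [4, 5, 6, 7] do not apply, because here the update frequencies depend on the error and some pairs are updated only $t^{o(1)}$ times in $t$ steps.

## 2 Preliminaries

Sets are written in calligraphic letters, $\|\cdot\|_\infty$ is the sup-norm, and a.s. stands for almost surely. Time intervals consist of integers. A property holds at *late* times if it holds after some finite, possibly random, time. Positive constants $c,C$ may change from line to line.

### 2.1 MDPs and Q-Learning

Let $(\mathcal S,\mathcal A,P,r)$ be a finite MDP with rewards $r:\mathcal S\times\mathcal A\to\mathbb R$ and discount $\gamma\in(0,1)$. A pair $e=(s,a)$ is *deterministic* if it has one possible successor, and *random* otherwise. Let $\mathcal D$ be the set of deterministic pairs. The operator
$$H(Q)(s,a)=r(s,a)+\gamma\sum_{s'}P_{ss'}(a)\max_{a'}Q(s',a')$$
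is a monotone $\gamma$-contraction with fixed point $Q^*$.

A *sample* of $e$ is a tuple $u=(s,a,r(s,a),s')$ with $P_{ss'}(a)>0$. Its TD error under an estimate $\hat Q_t$ is
$$\hat\Delta_t(u)=r(s,a)+\gamma\max_{a'}\hat Q_t(s',a')-\hat Q_t(s,a),$$
and $\Delta^*(u)$ is its TD error under $Q^*$. For deterministic pairs $\Delta^*(u)=0$. Let $\sigma$ and $l^*$ be the smallest and the largest value of $|\Delta^*(u)|$ over samples of random pairs.

### 2.2 Event-Based Distributed Q-Learning

**Definition 1** (EBd-Q [1]). Fix $\beta,\rho\in(0,1)$ and $\epsilon\ge0$. Agents $i=1,\dots,N$ explore independent copies of the MDP. At time $t$, agent $i$ observes a sample $u_i$ and transmits it if
$$|\hat\Delta_t(u_i)|\ge\max\{\rho L_i(t),\epsilon\},\tag{1}$$
where $L_i(0)=0$ and
$$L_i(t+1)=(1-\beta)L_i(t)+\beta|\hat\Delta_t(u_i)|.\tag{2}$$
Let $Z_t(e)$ be the mean TD error of the samples of $e$ transmitted at time $t$, or $0$ if there are none. The central learner sets
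$$\hat Q_{t+1}(e)=\hat Q_t(e)+\alpha_t(e)Z_t(e).\tag{3}$$
The step sizes $\alpha_t(e)\in[0,1]$ may be any function of $t$, $e$ and the samples received so far.

We say that $e$ is *updated* when a sample of it is transmitted, and write $n_t(e)$ for the number of its updates before time $t$. The error is
$$x_t=\hat Q_t-Q^*,\qquad X_t=\|x_t\|_\infty.$$

**Assumption 1** (in force throughout).

- The MDP has both deterministic and random pairs, and each state can be reached from every other.
- Optimal actions are unique and $\sigma>0$.
- Agent $i$ picks a uniformly random action with probability $\varepsilon_i\in(0,1]$, and is otherwise greedy for $\hat Q_t$.
- The initial table $\hat Q_0$ has a density with bounded support.

The second condition holds for almost every reward function. Indeed, for each deterministic policy, a tie or a vanishing TD error at a random pair is a nontrivial linear condition on $r$. The last two conditions match the experiments of [1].

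## 3 Problem Definition

The weight $\beta$ appears in none of the error bounds of [1], where it serves to smooth the signal $L_i$. However, it also decides how long one noisy sample keeps the threshold high. As learning proceeds, the informative errors become small and the noise does not, so this delay matters more and more.

**Problem 1.** *Determine the rate at which an EBd-Q system can approach $Q^*$, as a function of $\beta$ and of the transition structure of the MDP.*

## 4 Speed of Event-Based Q-Learning

We start with the heuristic. After a random transition, $L_i$ needs about $m=\log x/\log(1-\beta)$ deterministic steps to fall to a level $x$. If that many consecutive deterministic steps have probability about $\lambda^m$, an error of size $x$ is reported with probability about $x^\kappa$, where $\kappa=\log\lambda/\log(1-\beta)$. This is the familiar computation of the mass of a Bernoulli convolution near the edge of its support (see [17] for these measures). It suggests the dynamics $\dot x\approx-x^{1+\kappa}$, and hence $x\approx t^{-1/\kappa}$.

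To make this precise, let $\pi_i$ be the policy of agent $i$ when $\hat Q_t=Q^*$, and set
$$D_i(s,s')=\sum_{a:\,(s,a)\in\mathcal D}\pi_i(a|s)P_{ss'}(a).$$
All the matrices $D_i$ have the same directed graph, which we call the *deterministic graph*.

**Definition 2.** Let $\lambda(s)$ be the largest spectral radius of $D_i$ restricted to $\mathcal K$. Here $i$ ranges over the agents, and $\mathcal K$ over the strongly connected components of the deterministic graph from which $s$ can be reached in that graph. For $e=(s,a)$ set
$$\kappa(e)=\frac{\log\lambda(s)}{\log(1-\beta)},\qquad\kappa=\max_{e\in\mathcal D}\kappa(e),$$
with $\kappa(e)=\infty$ if $\lambda(s)=0$. We call $\kappa$ the *masking exponent*. A deterministic pair with $\kappa(e)=\kappa$ is *critical*.

**Proposition 1.** *Every $\kappa(e)$ is positive. Moreover, $\kappa<\infty$ if and only if every state that has a deterministic action is the successor of a deterministic pair.*

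*Proof.* See Appendix A. ∎

### 4.1 A Limit for All Step Sizes

The better the estimate is, the less the learner hears about deterministic pairs.

**Lemma 1.** *Almost surely on the event $\{X_t\to0\}$, the following holds for all $e\in\mathcal D$. If $\kappa(e)=\infty$, then $e$ is updated finitely often. Otherwise, for every $p>0$, the number of times $k\le t$ at which $e$ is updated and $X_k\le k^{-p}$ is at most $t^{1-p\kappa(e)+o(1)}$ if $p\kappa(e)\le1$, and is bounded if $p\kappa(e)>1$.*

**Theorem 1.** *For all $N,\beta,\rho,\epsilon$ and every step size rule, a.s.*
$$\limsup_{t\to\infty}\,t^{p}\,\|\hat Q_t-Q^*\|_\infty=\infty\qquad\text{for every }p>1/\kappa.$$
*If $\kappa=\infty$, then a.s. $\hat Q_t$ does not converge to $Q^*$.*

*Proofs.* See Appendix A. ∎

The exponent does not depend on $\rho$, so an arbitrarily mild trigger has the full effect. It is also unchanged by adding copies of the agents.

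**Remark 1.** For $\epsilon<\sigma$, Theorem 1 also holds if the learner applies (3) to samples from a finite first-in-first-out replay buffer. On $\{X_t\to0\}$ transmissions never stop, since permanent silence would give $\limsup L_i\le\epsilon$, after which samples of random pairs pass (1). So a pair transmitted finitely often eventually leaves the buffer, and the proof applies unchanged.

### 4.2 The Exact Rate

Censoring can bias the updates of a random pair [1], in which case there is no rate towards $Q^*$ to determine. We treat two regimes in which no such bias survives.

**Assumption 2.** We have $\epsilon=0$ and $\alpha_t(e)=(1+n_t(e))^{-\omega}$ with $\omega\in(\frac12,1)$, and one of the following holds.

- (i) The transitions are arbitrary and $\rho\le(1-\gamma)\sigma/(6l^*)$.
- (ii) The fraction $\rho\in(0,1)$ is arbitrary, every random pair has exactly two successors, which are equally likely, and every state is the successor of a deterministic pair.

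**Proposition 2.** *Under Assumption 2, if $\kappa<\infty$ then $\hat Q_t\to Q^*$ a.s.*

**Theorem 2.** *Let Assumption 2 hold and $\kappa<\infty$.*

*(a) If $\kappa>2/\omega$, then a.s.*
$$\lim_{t\to\infty}\frac{\log\|\hat Q_t-Q^*\|_\infty}{\log t}=-\frac1\kappa,$$
*and $n_t(e)=t^{o(1)}$ for every critical pair $e$.*

*(b) If $\kappa\le2/\omega$, then a.s.*
$$\limsup_{t\to\infty}\frac{\log\|\hat Q_t-Q^*\|_\infty}{\log t}\le-\frac\omega2,$$
*with equality in case (i).*

*Proofs.* See Appendix A. ∎

Under Assumption 2, the graph condition of Proposition 1 is therefore necessary and sufficient for learning $Q^*$. Solving $\kappa=2/\omega$ for $\beta$ gives a design rule.

**Corollary 1.** *Let Assumption 2 hold and $\lambda=\min_{(s,a)\in\mathcal D}\lambda(s)>0$. The system achieves the untriggered rate $X_t\le t^{-\omega/2+o(1)}$ if and only if*
$$\beta\ge1-\lambda^{\omega/2}.$$
*If $\beta<1-\sqrt\lambda$, then $1/\kappa$ is the best exponent over all step size rules, and every $\omega\in(\max\{\frac12,\frac2\kappa\},1)$ attains it.*

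**Remark 2.** A small floor $\epsilon>0$ does not avoid the slow phase. Let $\kappa_0=\min_{e\in\mathcal D}\kappa(e)$. In the setting of Theorem 2, Lemma 2(c) and (5) below give $\inf_{t\ge1}t^pL_i(t)>0$ a.s. for each $p>1/\kappa_0$. So, driven by the same randomness, the systems with and without the floor coincide for at least $\epsilon^{-\kappa_0+o(1)}$ steps as $\epsilon\to0$.

### 4.3 Recovering the Untriggered Rate

The slowdown is caused by very few missing messages.

**Theorem 3.** *Let Assumption 2 hold and fix $\delta\in(0,1)$. Suppose that at time $t$ each agent, independently with probability $(t+1)^{\delta-1}$, transmits regardless of (1). Then for every $\beta$, and also when $\kappa=\infty$, a.s.*
$$\|\hat Q_t-Q^*\|_\infty\le t^{-\omega/2+o(1)}.$$
*Up to time $t$ there are $O(t^\delta)$ forced transmissions, and $o(t)$ transmissions of deterministic pairs in total.*

*Proof.* See Appendix A. ∎

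## 5 Examples

We evaluate the exponent for $\beta=0.05$, the value used in [1]. The numbers come from Definition 2, not from simulation.

**Two states.** Let $\mathcal S=\{0,1\}$ and $r(s,a)=s$. The action *stay* keeps the state, and the action *flip* draws a new state by a fair coin. Case (ii) applies, in particular with the value $\rho=0.9$ of [1]. Staying at $0$ is suboptimal, so $\lambda=\frac12\max_i\varepsilon_i$.

Even with uniform exploration, $\kappa\approx13.5$, and the error decays with exponent about $0.074$. At this exponent, halving the error takes over ten thousand times as many steps. With all $\varepsilon_i=0.1$, we get $\kappa\approx58$.

**A partly frozen lake.** The experiments of [1] use one lake with deterministic moves and one with slippery moves. Consider instead a lake with icy tiles, where every move is random, and dry tiles, where the four moves are deterministic. Let the dry tiles form square patches surrounded by ice, and let exploration be uniform.

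On a patch, $D_i$ is the simple random walk killed on leaving it. Hence $\lambda=\cos\frac{\pi}{m+1}$, where $m$ is the side of the *smallest* patch.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\kappa$ | $\infty$ | 13.5 | 6.76 | 4.13 | 2.80 | 2.03 | 1.54 |

A single isolated dry tile prevents convergence to $Q^*$ for every $\rho$. Any patch smaller than $7\times7$ rules out the rate $t^{-1/2}$.

## 6 Discussion

The moving average in EBd-Q couples transitions that are statistically unrelated. Its memory competes with the length of the noiseless stretches of a trajectory, and the ratio of the two decay rates is the masking exponent. The resulting loss is avoidable, either by a short enough memory (Corollary 1) or by rare forced transmissions (Theorem 3).

The results have limits. They are asymptotic, so they are compatible with the early speed-up seen in [1]. Theorem 1 concerns the model-free learner (3), and a learner that stores every transition forever is not bound by it. For asymmetric noise and large $\rho$, Theorem 1 still holds, but we have not determined the rate towards a possibly biased limit. We expect that rate to involve the law of $L_i$ in the interior of its support as well as at the edge.

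## A Technical Proofs

Take an interval containing all possible entries of $\hat Q_0$ and all values $r(e)/(1-\gamma)$, and let $B$ be its length. It contains all entries of $\hat Q_t$ and $Q^*$ and all update targets. Hence $X_t$, $|\hat\Delta_t|$ and $L_i$ are at most $B$.

Put $T(x)=H(Q^*+x)-Q^*$, and let $b_t=T(x_t)-x_t$ be the Bellman residual. Thus $b_t(e)$ is the expected TD error of $e$, and it is the actual TD error if $e\in\mathcal D$. Also,
$$|\hat\Delta_t(u)-\Delta^*(u)|\le2X_t,\qquad|b_t(e)+x_t(e)|\le\gamma X_t.\tag{4}$$

For each $t_0$, consider the system with the same randomness in which the agents use the policies $\pi_i$ from time $t_0$ on. Since optimal actions are unique, on $\{X_t\to0\}$ the true system coincides with one of these countably many systems. When arguing on that event, we may therefore assume that the agents follow $\pi_i$ from a fixed time on. Almost sure estimates are taken simultaneously for all rational exponents.

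### A.1 Deterministic Runs

*Proof of Proposition 1.* The matrix $D_i$ is dominated by the irreducible stochastic matrix of $\pi_i$ and differs from it. By Perron–Frobenius its spectral radius is below $1$, so $\kappa(e)>0$.

Next, $\lambda(s)>0$ exactly when a cycle of the deterministic graph leads to $s$, and this requires an incoming edge at $s$. Conversely, if every state with an outgoing edge has an incoming one, we can walk backwards from such a state forever and must meet a cycle. ∎

An agent ends an *$m$-run into $e$* at time $t$ if it plays $e$ at time $t$ and deterministic pairs at times $t-m,\dots,t-1$. The run is *regular* if $\kappa(f)\le\kappa(e)$ for all its pairs $f$. Let $m(t,p)$ be the least $m$ with $(1-\beta)^m\le t^{-p}$.

**Lemma 2.** *Fix a pair $e=(s,a)$.*

*(a) Fix $m$, with $m=0$ if $\kappa(e)=\infty$. A.s., for late $t$, every interval $[j,k)\subset[t,2t]$ contains at least $c(k-j)-\log^2t$ times at which an $m$-run into $e$ ends.*

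*(b) Let the agents follow $\pi_i$, and let $0<p\kappa(e)<v<1$. A.s., for late $t$, every interval of length at least $t^v$ in $[t,2t]$ contains at least $t^{v-p\kappa(e)-o(1)}$ disjoint regular $m(t,p)$-runs into $e$.*

*(c) Let the agents follow $\pi_i$, and let $\kappa(e)<\infty$. Given the history before time $t-m(t,p)$, an $m(t,p)$-run into $e$ ends at $t$ with probability at most $t^{-p\kappa(e)+o(1)}$.*

*Proof.* For (b), take $i$ and $\mathcal K$ attaining $\lambda(s)$. From any state, agent $i$ can do the following in order:

1. reach $\mathcal K$;
2. make $m$ deterministic steps inside $\mathcal K$;
3. follow a deterministic path to $s$ and play $a$.

This takes at most $m+2|\mathcal S|+1$ steps. It has probability at least $c\lambda(s)^m$, because the Perron vector on $\mathcal K$ is positive. The run is regular, since all its states are reachable from $\mathcal K$ in the deterministic graph.

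Cut the interval into blocks of this length. The number of successful blocks dominates a binomial variable, and $\lambda(s)^{m(t,p)}\ge ct^{-p\kappa(e)}$. Chernoff's bound, a union bound over intervals and Borel–Cantelli give (b).

For (a), $m$ is fixed, so a block of fixed length succeeds with conditional probability at least $c$, whatever the greedy actions are. If $m=0$, the agent simply walks to $s$. The same estimate handles $k-j\ge\log^2t$, and shorter intervals are trivial.

For (c), restrict $D_i$ to the states that lead to $s$ in the deterministic graph. This matrix has spectral radius at most $\lambda(s)$, so the entries of its $m$th power are at most $\lambda(s)^{m(1-o(1))}$. ∎

### A.2 The Lower Bound

*Proof of Lemma 1.* By (4), late samples of random pairs have $|\hat\Delta|\ge\sigma/2$. Let $k$ be late and $m\le k/2$. If agent $i$ played a random pair in the $m$ steps before time $k$, then
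$$L_i(k)\ge\beta(1-\beta)^{m-1}\sigma/2.\tag{5}$$
The TD error of $e$ is at most $2X_k$ in absolute value.

If $\kappa(e)=\infty$, there is no $|\mathcal S|$-run into $e$. So the threshold at visits to $e$ is bounded below, and the updates of $e$ stop.

Otherwise take $0<q<p$ and $m=m(k,q)$. The threshold given by (5) is at least $ck^{-q}$, which exceeds $2k^{-p}$ for large $k$. Therefore
$$\text{a late update of $e$ at a time $k$ with $X_k\le k^{-p}$ ends an $m(k,q)$-run into $e$.}\tag{6}$$
Let $z\ge0$ and $z>1-q\kappa(e)$. By Lemma 2(c), the sum of $k^{-z}$ over the end times of these runs has finite expectation. So there are $O(t^z)$ of them up to time $t$. Letting $q\uparrow p$ gives both claims. ∎

*Proof of Theorem 1.* Fix $t$, and fix the samples, transmission decisions and maximizing actions before time $t$. There are finitely many such choices. For each of them, (3) makes $\hat Q_t(e)$ an affine function of $\hat Q_0$. By induction its coefficients are nonnegative and sum to at least $\gamma^t$, so it is not constant. Since $\hat Q_0$ has a density, a.s.
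$$x_t(e)\ne0\quad\text{for all }t\text{ and }e.\tag{7}$$
Hence on $\{X_t\to0\}$ every pair is updated infinitely often.

If $\kappa=\infty$, Lemma 1 shows that this event is null. If $\kappa<\infty$ and $t^pX_t$ is bounded for some $p>1/\kappa$, apply Lemma 1 with an exponent in $(1/\kappa,p)$. A critical pair is then updated finitely often, so this event is null too. ∎

### A.3 Convergence

From now on Assumption 2 holds. Let $\mathcal F_t$ contain the history up to the pairs played at time $t$, but not their successors. Write
$$x_{t+1}(e)-x_t(e)=d_t(e)+\mu_t(e),$$
where $d_t(e)$ is the conditional mean given $\mathcal F_t$.

Let $\theta_i$ indicate that agent $i$ transmits, and put $g_i=E[\theta_i\hat\Delta_t(u_i)\mid\mathcal F_t]$. With sums over the agents playing $e$,
$$Z_t(e)=\sum_i\frac{\theta_i\hat\Delta_t(u_i)}{1+\sum_{j\ne i}\theta_j}.$$
The successors are conditionally independent, so
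$$d_t(e)=\alpha_t(e)\sum_iw_ig_i\qquad\text{with }w_i\in[1/N,1].\tag{8}$$

Since $\sum_tE[\mu_t(e)^2]\le B^2\sum_{j\ge1}j^{-2\omega}<\infty$, the series $\sum_t\mu_t(e)$ converges a.s. The increments of $x_t(e)$ also tend to zero. This gives a pathwise fact, valid for every $z$.

**(E)** *If $d_t(e)\le0$ at all late times with $x_t(e)>z$, then $\limsup x_t(e)\le z$ or $x_t(e)$ converges.*

Indeed, an excursion above $z$ gains at most one increment plus a late partial sum of the $\mu_t(e)$. If the last excursion never ends, then $x_t(e)$ is a bounded, eventually monotone sequence plus a convergent one. The mirror image of (E) holds too.

*Proof of Proposition 2.* **Step 1: the drift follows the residual.** Call an agent playing $e$ *open* if some possible sample of $e$ would pass its trigger. We claim that at late times
$$g_i\,b_t(e)\ge0,\qquad\text{and}\qquad|g_i|\ge|b_t(e)|/2\ \text{ if agent $i$ is open.}\tag{9}$$

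For a fair coin or a deterministic pair, the TD errors are $b\pm y$ with $b=b_t(e)$ and $y\ge0$. If $b\ge0$, then $g_i=0$ when the agent is not open, and $g_i\in\{b,(b+y)/2\}$ when it is. The case $b<0$ is symmetric. This leaves the random pairs in case (i).

Let $\bar X=\limsup X_t$ and $\tau=\rho(l^*+2\bar X)$. By (2) and (4),
$$|g_i-b_t(e)|\le\rho L_i(t)\le\tau+o(1).$$
Take any pair $e$ and any $z>\gamma\bar X+\tau$. At late visits to $e$ with $x_t(e)>z$, (4) shows that $g_i$ is negative and bounded away from zero. Since $\alpha_t(e)\ge(1+t)^{-\omega}$, Lemma 2(a) shows that the step sizes at visits to $e$ have infinite sum. So $x_t(e)$ cannot converge to a limit above $z$, and (E) gives $\limsup x_t(e)\le z$.

Together with the mirror argument, this gives $\bar X\le\gamma\bar X+\tau$. The bound on $\rho$ then yields $\bar X\le\sigma/4$ and $\tau\le\sigma/4$. By (4), samples of random pairs have $|\hat\Delta|\ge\sigma/2-o(1)$, so at late times they all pass the trigger. Hence $g_i=b_t(e)$, which proves (9).

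**Step 2: the iterates converge.** Let $\overline x$ and $\underline x$ be the coordinatewise upper and lower limits of $x_t$. If $z>T(\overline x)(e)$, then at late times $x_t(e)>z$ implies $b_t(e)<0$, and so $d_t(e)\le0$. By (E) and its mirror image, any coordinate that fails to converge satisfies
$$T(\underline x)(e)\le\underline x(e)\le\overline x(e)\le T(\overline x)(e).$$
Thus $\|\overline x-\underline x\|_\infty\le\gamma\|\overline x-\underline x\|_\infty$, and $x_t$ converges.

**Step 3: the limit is zero.** As in the analysis of prioritized sweeping [18], consider a pair $e$ with the largest limiting residual $R=\lim|b_t(e)|$. Suppose $R>0$.

If $e$ is random and (i) holds, every late visit to $e$ is open. Otherwise $\kappa(e)<\infty$; note that in case (ii) this holds for all pairs. Choose $m$ with $\rho(R+(1-\beta)^mB)<R$. Deterministic TD errors are at most $R+o(1)$ in absolute value, so every late $m$-run into $e$ ends with an open agent.

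In both cases (8), (9) and Lemma 2(a) make $\sum_td_t(e)$ diverge, which contradicts Step 2. So $R=0$ and $x_t\to0$. ∎

### A.4 The Rate

In this subsection $X_t\to0$ a.s. Fix $q\in(0,\omega/2)$ and write $\eta=t^{-q}$.

**Lemma 3.** *A.s., for late $t$ and all $t\le j\le k\le2t$, the following hold, together with the mirror images of (a) and (b).*

*(a) If $e$ is random, $z\ge\eta$, and $b_h(e)\le-z$ for all $h\in[j,k)$, then $x_k(e)-x_j(e)\le\eta-czt^{-\omega}(k-j)$.*

*(b) For every pair $e$, $\;x_k(e)\le\max\{x_j(e),\max_{j\le h\le k}T(x_h)(e)\}+3\eta$.*

*(c) $X_k\le X_j+3\eta/(1-\gamma)$.*

*Proof.* (a) Take $m_0=0$ in case (i), and $m_0$ with $\rho(1-\beta)^{m_0}B<\sigma$ in case (ii). Deterministic TD errors tend to zero, so at the end of a late $m_0$-run into a random pair $e$, every sample passes the trigger. By Lemma 2(a), $n_t(e)\ge ct$. Hence $ct^{-\omega}\le\alpha_h(e)\le Ct^{-\omega}$ on $[t,2t]$, with deterministic constants.

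We may assume $j<k$, so that $z\le B$. Then (8), (9) and Lemma 2(a) give
$$\sum_{j\le h<k}d_h(e)\le-2czt^{-\omega}(k-j)+Ct^{-\omega}\log^2t.$$
Apply Azuma's inequality to $\mu_h(e)\mathbf 1\{\alpha_h(e)\le Ch^{-\omega}\}$, followed by a union bound and Borel–Cantelli. For late $t$,
$$\Big|\sum_{j\le h<k}\mu_h(e)\Big|\le t^{-\omega}\sqrt{k-j}\,\log t\le c\eta t^{-\omega}(k-j)+\frac{t^{-\omega}\log^2t}{4c\eta}.$$
Both logarithmic terms are $o(\eta)$, because $2q<\omega$. Adding the two bounds proves (a).

(b) For deterministic $e$, the value $x_{h+1}(e)$ is a convex combination of $x_h(e)$ and $T(x_h)(e)$. For random $e$, let $A$ be the maximum in the statement, and let $j'$ be the last time in $[j,k]$ with $x_{j'}(e)\le A+\eta$. If $j'<k$, then $x_{j'+1}(e)\le A+2\eta$ and $b_h(e)\le-\eta$ on $[j'+1,k)$. Now apply (a).

(c) By (b) and its mirror image, $F=\max_{j\le h\le k}X_h$ satisfies $F\le\max\{X_j,\gamma F\}+3\eta$. ∎

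Residuals of different pairs can mask one another while they change. The next lemma finds long stretches of time in which they hardly change. For an interval $J$, let $\operatorname{osc}(J)=\max_{j,k\in J}\|x_j-x_k\|_\infty$.

**Lemma 4.** *Fix $\xi,v>0$. A.s., for late $t$, every interval $J\subset[t,2t]$ of length at least $t^v$ contains an interval $J'$ with $|J'|\ge c_\xi|J|$ and $\operatorname{osc}(J')\le\xi\operatorname{osc}(J)+C\eta$.*

*Proof.* Let $M=|\mathcal S||\mathcal A|$. The values $T(x_h)(e)$, $h\in J$, span an interval $I_e$ of length at most $\gamma\operatorname{osc}(J)$. Consider the $2M$ sequences
$$U_h=(x_h(e)-\max I_e)^+\qquad\text{and}\qquad U_h=(\min I_e-x_h(e))^+.$$
By Lemma 3(b), each satisfies $U_k\le U_j+3\eta$ for $j\le k$ in $J$. So its oscillation on $[j,k]$ is at most $U_j-U_k+6\eta$.

Cut $J$ into $K=\lceil4M/(1-\gamma)\rceil$ nearly equal pieces that share endpoints. Over the pieces, the differences $U_j-U_k$ telescope to at most $\operatorname{osc}(J)$. Hence, on some piece, the oscillations of all $2M$ sequences sum to at most $2M\operatorname{osc}(J)/K+12M\eta$.

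Each $x_h(e)$ is a point of $I_e$ plus the difference of its two sequences. The oscillation of $x$ on that piece is therefore at most $\frac{1+\gamma}2\operatorname{osc}(J)+12M\eta$. Repeat this $\ell$ times, where $(\frac{1+\gamma}2)^\ell\le\xi$. ∎

Let $\mathcal C$ be either empty or the set of critical pairs. Put $Y_t=\max_{e\in\mathcal C}|x_t(e)|$, with $Y_t=0$ if $\mathcal C$ is empty, and $\phi_e(p)=1-p\kappa(e)$.

**Lemma 5.** *A.s. the following holds. Suppose that $0\le p_0<p<\omega/2$, that $X_t\le t^{-p_0+o(1)}$, and that*
$$\phi_e(p)>\omega\phi_e(p_0)>0\qquad\text{for all }e\in\mathcal D\setminus\mathcal C.$$
*Then there is $w\in(0,1)$ such that, for late $t$, some $k\in[t,t+t^w]$ has $X_k\le\max\{Y_k,t^{-p}\}$.*

*Proof.* By Lemma 1, or trivially if $p_0=0$,
$$n_t(e)\le t^{\phi_e(p_0)+o(1)}\qquad(e\in\mathcal D\setminus\mathcal C).\tag{10}$$
Choose rationals $q\in(p,\omega/2)$ and $\omega<v<w<1$ such that
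$$v-1+\phi_e(q)>\omega\phi_e(p_0)\qquad(e\in\mathcal D\setminus\mathcal C),\tag{11}$$
and set $\eta=t^{-q}$. Suppose that $X_k>\max\{Y_k,t^{-p}\}$ throughout $[t,t+t^w]$.

Cut this window into $\lceil\log^2t\rceil$ nearly equal intervals that share endpoints. The error stays between $t^{-p}$ and $B$, so it cannot halve across every one of them. Let $J$ be one across which it does not halve, and let $F$ be the error at its start. Since $\eta=o(F)$, Lemma 3(c) gives $F/3\le X_h\le2F$ on $J$. In particular, $\operatorname{osc}(J)\le4F$.

Set $\nu=(1-\rho)/4$ and $\xi=(1-\gamma)\nu/30$. Lemma 4 gives $J'\subset J$ with $|J'|\ge t^v$ and $\operatorname{osc}(J')\le5\xi F$.

At the start of $J'$, let $e$ maximize $|b(e)|$ over the pairs outside $\mathcal C$, and let $R$ be the maximum. Since $X>Y$, the error is attained outside $\mathcal C$, so (4) gives $R\ge(1-\gamma)F/3$. On $J'$, each residual changes by at most $10\xi F\le\nu R$. Thus $b_h(e)$ keeps its sign and $|b_h(e)|\ge(1-\nu)R\ge R/2$.

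If $e$ is random, Lemma 3(a) shows that $x(e)$ moves by at least $cRt^{v-\omega}-\eta$ across $J'$. For large $t$ this exceeds $4F$, a contradiction.

If $e$ is deterministic, a regular run into $e$ contains no pair of $\mathcal C$. At the end of a regular $m(t,q)$-run into $e$ inside $J'$, we therefore have
$$\rho L_i\le\rho(1+\nu)R+B\eta\le(1-3\nu)R+B\eta\le(1-\nu)R,$$
and $e$ is updated. By Lemma 2(b),
$$e\text{ is updated at least }t^{v-1+\phi_e(q)-o(1)}\text{ times in }J'.\tag{12}$$
All updates of $e$ in $J'$ have the same sign. By (10), each has size at least $Rt^{-\omega\phi_e(p_0)-o(1)}$. By (11), their total exceeds $4F$, again a contradiction. ∎

*Proof of Theorem 2.* **Step 1: upper bound.** Let $p_0=\liminf(-\log X_t/\log t)\ge0$. If $p_0<\min\{\omega/2,1/\kappa\}$, then $\phi_e(p_0)>0$ for all $e\in\mathcal D$. Since $\omega<1$, Lemma 5 applies with $\mathcal C=\emptyset$ and some $p>p_0$. By Lemma 3(c), $X_k\le Ct^{-p}$ on $[t+t^w,2t]$ for all late $t$. This gives $p_0\ge p$, a contradiction. Hence
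$$X_t\le t^{-\min\{\omega/2,\,1/\kappa\}+o(1)}.\tag{13}$$

In Steps 2 and 3, let $\kappa>2/\omega$. By (13) and Lemma 1, $n_t(e)=t^{o(1)}$ for every critical pair $e$. By (7), $n_t(e)\to\infty$. It remains to show that the error never dips much below $t^{-1/\kappa}$.

**Step 2: critical pairs move slowly.** Fix a critical pair $e$ and $w\in(0,1)$. We claim that the step sizes of its updates in $[t,t+2t^w]$ have sum tending to zero.

Let $t_j$ be the time of the $j$th update of $e$, let $\ell_j=\lceil\log^2j\rceil$, and choose $q$ with $w<q\kappa<1$. Consider two events:

- Some agent plays only deterministic pairs in the $\ell_j$ steps after $t_j$. This has probability at most $C\exp(-c\ell_j)$.
- An $m(h,q)$-run into $e$ starts after $t_j$ and ends at some $h\le t_j+2t_j^w$. By Lemma 2(c), given the history through $t_j$, this has probability at most $t_j^{w-q\kappa+o(1)}$.

The first bound is summable. The second is summable after intersecting with $\{t_j\ge j^K\}$ for a large fixed $K$, and $t_j\ge j^K$ holds for late $j$ because $n_t(e)=t^{o(1)}$. So neither event occurs for late $j$.

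By (6) and (13), every late update of $e$ at a time $h$ ends an $m(h,q)$-run. If $h>t_j+\ell_j$, this run starts after $t_j$, because the first event fails. As the second event also fails, there are at most $1+\ell_j$ updates in $[t_j,t_j+2t_j^w]$. Each has step size at most $j^{-\omega}$. Taking $t_j$ to be the first update in $[t,t+2t^w]$ proves the claim.

**Step 3: lower bound in (a).** Let $\mathcal C$ be the set of critical pairs. Lemma 5 applies with $p_0=1/\kappa$ and some $p>1/\kappa$, and provides $w<1$. Fix $p'\in(1/\kappa,p)$.

Let $h$ be a late time at which a critical pair is updated. By Lemma 1, $X_h>h^{-p'}$. With $t=h-\lceil h^w\rceil$, Lemma 5 gives $k\in[t,h]$ such that $X_k\le\max\{Y_k,t^{-p}\}$. Lemma 3(c), with a rational $q\in[p,\omega/2)$, gives $X_k\ge h^{-p'}/2>t^{-p}$. Hence $X_k=Y_k$, and the same lemma keeps the error below $2Y_k$ on $[k,h]$.

An update of a critical pair in $[k,h]$ thus moves it by at most $4Y_k$ times the step size. By Step 2,
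$$Y_{h+1}\ge Y_k/2\ge h^{-p'}/4.$$
Since $Y$ is constant between critical updates, $X_t\ge Y_t\ge t^{-p'}/4$ for all late $t$. Letting $p'\downarrow1/\kappa$ proves (a).

**Step 4: equality in (b).** In case (i), suppose that $X_t\le t^{-p}$ at late times for some rational $p>\omega/2$. For a random pair $e$, omitted from the notation,
$$x_{2t}^2-x_t^2=\sum_{h=t}^{2t-1}\big(2x_hd_h+2x_h\mu_h+\alpha_h^2Z_h^2\big).$$
The left side is $O(t^{-2p})$. Since $g_i=b_h(e)$, the first terms sum to $O(t^{1-\omega-2p})$. Azuma's inequality, with truncation at $|x_h|\le h^{-p}$ and $\alpha_h\le Ch^{-\omega}$, bounds the sum of the second terms by $O(t^{1/2-\omega-p}\log t)$. All three bounds are $o(t^{1-2\omega})$.

At each visit, all agents playing $e$ draw the same successor with probability at least $c$, and then $|Z_h|\ge\sigma/2$ at late times. By the block argument of Lemma 2(a), this happens at least $ct$ times in $[t,2t)$. The last terms therefore sum to at least $ct^{1-2\omega}$, a contradiction. ∎

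### A.5 Forced Transmissions

*Proof of Theorem 3.* Include the forcing coins of time $t$ in $\mathcal F_t$. A forced transmission corresponds to threshold zero. So (8), (9), Steps 1 and 2 of Proposition 2, and Lemmas 2–4 are unaffected. Lemma 1 holds for the unforced updates.

By the strong law, there are $O(t^\delta)$ forced transmissions up to time $t$. By the block argument of Lemma 2, for $v>1-\delta$ and late $t$, each pair has at least $ct^{v-1+\delta}$ forced updates in every interval of length $t^v$ in $[t,2t]$.

In Step 3 of Proposition 2, a deterministic pair with $R>0$ is now updated infinitely often whatever $\kappa(e)$ is. It would move by an infinite amount, because $\sum_jj^{-\omega}=\infty$. Random pairs are treated as before. Hence $X_t\to0$.

Now set $\phi_e(p)=\max\{1-p\kappa(e),\delta\}$, with $\phi_e\equiv\delta$ if $\kappa(e)=\infty$. Then (10) still holds. So does (12): use regular runs if $\phi_e(q)>\delta$, and forced updates otherwise. Apart from continuity, these are the only properties of $\phi_e$ used in Lemma 5, so that lemma holds with $\mathcal C=\emptyset$.

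Since $\phi_e$ is now positive everywhere, Step 1 of Theorem 2 rules out every $p_0<\omega/2$. Finally, Lemma 1 and the count of forced transmissions give $n_t(e)\le t^{\phi_e(\omega/2)+o(1)}=o(t)$ for all $e\in\mathcal D$. ∎
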